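# Inductive Inference of Context-free Languages with Few Mind Changes

Claude

*Autonomous unpublished manuscript*

**— A Trade-off with Random Bits —**

## Abstract

Yokomori showed that context-free languages can be identified in the limit from positive and negative examples, with context-free expressions as hypotheses. We study how many mind changes a computable learner needs for this task, over a fixed alphabet of at least two letters.

Let $n$ be the size of a smallest expression for the target, and let $\Phi(n)=(n/\log n)^n$. For each rational $\rho\in[0,1]$, an algorithm is given which always converges to a smallest expression and tosses at most $\rho\log\Phi(n)+O(n)$ coins in its entire run. On any presentation fixed in advance, its expected number of mind changes is at most $\Phi(n)^{1-\rho}2^{O(n)}$, and is $O(n^2\log n)$ when $\rho=1$.

This trade-off is then shown to be optimal in the worst case, up to the factor $2^{O(n)}$. In particular, a deterministic algorithm needs $n^{(1-o(1))n}$ mind changes, even with unlimited time, unlimited membership queries and expressions of any size. With no limit on coins or on the size of the final expression, the optimal expected number is $\Theta(n\log n)$.

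## 1. Introduction

An inductive inference device reads examples of an unknown language and keeps a hypothesis about it. It identifies the language in the limit if, after finitely many revisions, the hypothesis is correct and stays fixed ([Go67]). The revisions are called *mind changes*. Their number is a basic measure of the cost of inference.

Yokomori ([Yo86], Theorem 3.3) proved that all context-free languages can be identified in this sense, with the context-free expressions of Gruska ([Gr71]) as the representation space. His algorithm enumerates expressions and drops those which the examples refute. The theorem bounds neither the number of mind changes nor the size of the final expression.

One would expect a patient learner to do far better than enumeration. It need not react to every example, and it may collect as much data as it likes before it conjectures again. For finite automata, patience does reduce the number of mind changes to a polynomial (see [Pi89]).

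The closest general results are due to Bārzdiņš, Freivalds and Podnieks ([FBP91], [Po75]). For the first $N$ objects of an effective enumeration, $O(\log N)$ mind changes suffice if arbitrary programs are allowed as hypotheses, or if the learner may toss coins freely. For certain specially constructed enumerations, a deterministic learner which must output indices of the enumeration needs $\Omega(N)$. These results do not tell how context-free expressions behave. For deterministic learners they leave open the whole range from polynomial in $n$ to $n^{(1+o(1))n}$.

We settle this question, together with its version for a limited number of coins. In the following table the learner is computable, its hypotheses are context-free expressions, and the alphabet has at least two letters. The entries are worst-case values over targets of size at most $n$ and presentations fixed in advance.

| Coins in the entire run | Optimal expected number of mind changes |
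|---|---|
| none | $\Phi(n)\,2^{\pm O(n)}$ |
| $\rho\log\Phi(n)+O(n)$, for rational $0<\rho<1$ | $\Phi(n)^{1-\rho}\,2^{\pm O(n)}$ |
| unlimited | $\Theta(n\log n)$ |

The first upper bound is that of enumeration by size, and the last row follows the methods of [FBP91] and [Po75]. To our knowledge, the first lower bound and the second row are new. The main step is Theorem 5.1. It says that an algorithm with full access to the target cannot even print a short *list* of expressions that is sure to contain a correct one.

Section 2 fixes the framework, and Section 3 gives the algorithm. Section 4 constructs a family of hard targets, from which Section 5 derives the lower bounds. Further related work is discussed in Section 6.

## 2. Formal Framework

We fix an alphabet $\Sigma$ with at least two letters, and auxiliary symbols $\sigma_1,\sigma_2,\dots$ outside it. Logarithms are to base 2. The usual effective closure and decision properties of context-free languages, and the recursion theorem, are used freely (see [HU79]).

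**Definition 2.1** ([Gr71], [Yo86])

(1) *Context-free expressions* are built from $\phi$, $\varepsilon$, letters and auxiliary symbols by sum, product and *iteration* $(E)^\sigma$, where $\sigma$ is an auxiliary symbol. We identify an expression with its syntax tree.

(2) The language $|E|$ is defined as for regular expressions, with one more clause: $|(E)^\sigma|$ is the set of $\sigma$-free words derivable from $\sigma$ by the rules $\sigma\to x$, $x\in|E|$.

(3) The *size* of an expression is its number of leaves plus its number of iterations. The size of a language is the least size of an expression denoting it.

A language over $\Sigma$ is context-free if and only if some expression denotes it ([Gr71]). An expression can be effectively converted into a grammar.

**Definition 2.2**

(1) An *admissible presentation* of $L\subseteq\Sigma^*$ is an infinite sequence of words, signed according to membership in $L$, such that every other context-free language over $\Sigma$ disagrees with one of the signs. The *canonical* presentation lists $\Sigma^*$ by length and then lexicographically.

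(2) An *inference algorithm* is a Turing machine which outputs an expression after each example. It may toss fair coins. The presentation does not depend on the tosses.

(3) A *mind change* occurs when an output differs from the preceding one. A run *identifies* $L$ if its outputs are eventually one fixed expression for $L$.

We need three classical results.

**Fact A** ([Pa66]). The set of letter-count vectors of a context-free language is effectively semilinear, hence effectively definable in Presburger arithmetic.

**Fact B** ([Mi67]). From an index of a recursively enumerable (r.e.) set of positive integers, one can construct a counter machine which accepts exactly its members, given in one of the counters.

**Fact C** ([Ha67]). Let $P$ be an r.e. set of words not containing the letter $@$. From an index of $P$ one can compute a context-free grammar for the complement of a set $V$ of words $\lambda@\pi$, $\pi\in\{0,1\}^*$, such that $\lambda\in P$ if and only if $\lambda@\pi\in V$ for some $\pi$.

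In Fact C, $\pi$ codes an accepting computation on $\lambda$, with alternate configurations reversed. Note that $V$ is decidable.

## 3. Inductive Inference Algorithm

### 3.1 Counting and Ordering Expressions

Call an expression *normal* if its auxiliary symbols first occur in the order $\sigma_1,\sigma_2,\dots$. Let $\Omega_j$ be the set of normal expressions $E$ of size at most $j$ with $|E|\subseteq\Sigma^*$, and let $N_j$ be its cardinality. The set $\Omega_j$ is computable from $j$. By renaming, it contains an expression for every language of size at most $j$.

**Lemma 3.1**

*For $j\ge2$, $N_j\le 2^{O(j)}\Phi(j)$.*

*Proof.* The syntax trees have fewer than $2j$ nodes. If every auxiliary symbol is replaced by a placeholder, $2^{O(j)}$ trees remain. A normal expression is determined by such a tree and a partition of its at most $j$ placeholders. The numbers $B_j$ of partitions of a $j$-element set are nondecreasing and satisfy $\sum_j B_jx^j/j!=e^{e^x-1}$. Taking $x=\ln j$ gives $B_j\le j!\,e^j/(\ln j)^j$. □

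Consider a linear order on a finite set, and a listing $E_1,\dots,E_N$ of the set. We call $E_t$ a *record* if it is the least of $E_1,\dots,E_t$ in that order.

**Lemma 3.2**

*Given a set of $N$ elements and $Q\ge1$, one can compute $Q$ linear orders on it such that every listing has at most $(Q+N)\log(N+1)$ records, summed over the $Q$ orders.*

*Proof.* In a uniformly random order, the rank of $E_t$ among $E_1,\dots,E_t$ is uniform and independent of the relative order of its predecessors. So the events "$E_t$ is a record" are independent, with probabilities $1/t$.

Choose $Q$ orders independently, and let $X$ be the total number of records of a fixed listing. The expectation of $2^X$ is
$$\prod_{t\le N}(1+1/t)^Q=(N+1)^Q.$$
The sum of $2^X$ over all listings therefore has expectation $N!\,(N+1)^Q\le(N+1)^{Q+N}$. Hence suitable orders exist, and exhaustive search finds them. □

### 3.2 The Algorithm

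Fix a rational $\rho\in[0,1]$, and put $r_j=\lceil\rho\log N_j\rceil$. Apply Lemma 3.2 to $\Omega_j$ with $Q=2^{r_j}$, and index the resulting orders by the bit strings of length $r_j$.

**Algorithm $B_\rho$**

```
Input:     An admissible presentation of a context-free language
Output:    A sequence of context-free expressions
Procedure:
    j ← 1;  SEED ← empty string;  SAMPLE ← empty set
    do forever:
        add the next example to SAMPLE
        while no member of Ω_j agrees with SAMPLE:  j ← j+1
        extend SEED by coin tosses to length r_j
        output the member of Ω_j which agrees with SAMPLE
            and is least in the order indexed by SEED
```

Let $B'$ be the variant of $B_1$ in which $j\leftarrow j+1$ is replaced by $j\leftarrow 2j$.

**Theorem 3.1**

*Let $L$ have size at most $n$, where $n\ge2$, and fix an admissible presentation of $L$.*

(i) *Every run of $B_\rho$ converges to a smallest expression for $L$, and each output agrees with all examples read so far.*

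(ii) *$B_\rho$ tosses at most $\rho\log\Phi(n)+O(n)$ coins, and $B_0$ tosses none.*

(iii) *The expected number of mind changes of $B_\rho$ is at most $2nN_n^{1-\rho}\log(N_n+1)$. This is at most $\Phi(n)^{1-\rho}2^{O(n)}$, and is $O(n^2\log n)$ for $\rho=1$.*

(iv) *Every run of $B'$ converges to an expression for $L$ of size less than $2n$. Its number of coins and its expected number of mind changes are $O(n\log n)$.*

*Proof.* [Convergence] Let $s$ be the size of $L$. The level $j$ never exceeds $s$. By admissibility, all wrong members of $\Omega_s$ are eventually refuted. From then on $j=s$, and the output is fixed and correct. At most $r_s\le r_n$ coins are tossed. With Lemma 3.1, this gives (i) and (ii).

[Mind changes] A hypothesis is abandoned only when it is refuted, so it never returns. It thus suffices to count distinct outputs.

List $\Omega_j$ in decreasing order of the time of refutation, beginning with the expressions which are never refuted. This listing does not depend on the coins. At each moment the unrefuted expressions form an initial segment of it, so every output at level $j$ is a record. By Lemma 3.2, the expected number of records is at most
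$$(1+N_j2^{-r_j})\log(N_j+1)\le 2N_j^{1-\rho}\log(N_j+1).$$
Summing over $j\le n$ gives (iii).

For $B'$ the same arguments apply to the levels $1,2,4,\dots$ below $2n$. The sum of $O(j\log 2j)$ over these levels is $O(n\log n)$. □

## 4. A Family of Hard Targets

We shall construct many small expressions whose languages agree on everything a learner has seen. Each hypothesis of the learner will be made wrong for all but two of the remaining targets, while these targets continue to agree with one another.

The difficulty is that a hypothesis may be much larger than the targets and may be designed with knowledge of the whole construction. We therefore split each computation between two distant parts of a word. These pairs of parts are arranged so that no derivation tree can compare all of them.

We work over the alphabet
$$\Delta=\{\,a,\ b,\ 0,\ 1,\ 2,\ [,\ ],\ \langle,\ \rangle,\ \#,\ @\,\}.$$
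Let $h:\Delta^*\to\Sigma^*$ code its letters by distinct words of length 4, and put $\Delta_0=\Delta-\{@\}$. The *tag* of an integer $\ell\ge1$ is the word $\bar\ell=[1^\ell]$. The language
$$\Lambda=\{\,\bar\ell\,\gamma\,\bar\ell \mid \ell\ge1,\ \gamma\in\Delta_0^*\,\}$$
is context-free.

### 4.1 Splitting a Computation

A *content* is a word of $(a^*b)^*$. It is a product of *runs* $a^xb$, and we call $x$ the length of the run. For two contents with $k$ runs each, write
$$X=a^{x_1}b\cdots a^{x_k}b,\qquad Y=a^{y_k}b\cdots a^{y_1}b.$$
Their *difference* is $(y_1-x_1,\dots,y_k-x_k)$. Note that $Y$ is indexed from the right. Distances between vectors are taken in the maximum norm.

**Lemma 4.1**

*From an index of an r.e. set $W$ of positive integers, one can compute an integer $d\ge1$ and divide the triples $(\ell,X,Y)$ into* live *and* dead *ones, so that the following hold.*

(i) *If $\ell\notin W$, every triple $(\ell,X,Y)$ is dead.*

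(ii) *Let $\ell\in W$, and let $k$ be a sufficiently large multiple of $d$. For every $B$ there is $z\in\mathbb Z^k$ such that $(\ell,X,Y)$ is live whenever $X,Y$ have $k$ runs and their difference is within $B$ of $z$.*

(iii) *One can compute a context-free grammar for*
$$Z=\{\,\bar\ell\,\langle X\rangle\,\mu\,\bar j\,\langle Y\rangle\mid \mu\in\Lambda,\ j\ge1,\ (\ell,X,Y)\text{ is dead}\,\}.$$

*Proof.* [The machine] We use a nondeterministic machine with integer counters, all initially zero. An instruction $\theta$ has a source state and a target state. It first tests that certain counters are at most 0, and then adds $\delta_i(\theta)\in\{-1,0,1\}$ to each counter $i$.

Such a machine simulates the one in Fact B by keeping the negative of each counter as well. A zero test checks that the counter is at most 0. A decrement is followed by a check that its negative is at most 0.

Add a new initial state, never re-entered once it is left. It has a loop which loads one unit of input, and an instruction *start* which begins the simulation. Give the accepting state an idle loop *halt*. Then $\ell\in W$ if and only if there is a computation $\theta_1,\dots,\theta_f$ with $\theta_{\ell+1}=\textit{start}$ and $\theta_f=\textit{halt}$. In that case there is one for every large $f$.

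[Live triples] Cut the difference of $X,Y$ into consecutive *frames*. Frame $t$ consists, in this order, of an entry $I_\theta(t)$ for each instruction, an entry $Q(t)$, and an entry $C_i(t)$ for each counter. Let $d$ be the length of a frame. The triple is live if the following conditions hold.

1. $X$ and $Y$ both have $fd$ runs, for some $f>\ell$.
2. In each frame $t$ exactly one $I_\theta(t)$ is positive, say for $\theta=\theta_t$. The $\theta_t$ form a path from the initial state, with $\theta_{\ell+1}=\textit{start}$ and $\theta_f=\textit{halt}$.
3. All $Q(t)$ are positive, and $C_i(1)>Q(1)$ for all $i$. For $t<f$ and all $i$, we have $Q(t+1)<Q(t)$ and $C_i(t+1)>2^{\delta_i(\theta_t)}C_i(t)$.
4. If $\theta_t$ tests counter $i$, then $C_i(t)<2Q(t)$.

[Proof of (i)] For a live triple, let $\kappa_i(t)=\sum_{t'<t}\delta_i(\theta_{t'})$. Condition 3 gives $C_i(t)>2^{\kappa_i(t)}Q(t)$ by induction. At a test, condition 4 then gives $\kappa_i(t)\le0$. Thus the path is a computation, and $\ell\in W$.

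[Proof of (ii)] Take a computation as above of length $f=k/d$, with counter values $\kappa_i(t)$ before step $t$. Choose $\eta>1$ with $\eta^{2f}<2$, and put
$$Q(t)=\eta^{-t},\qquad C_i(t)=2^{\kappa_i(t)}\eta^t.$$
Put $I_\theta(t)=1$ for $\theta=\theta_t$, and $I_\theta(t)=-1$ otherwise. Conditions 2–4 hold in a neighbourhood of this real vector, and they are invariant under positive scaling. Round a sufficiently large multiple of the vector to obtain $z$.

[Proof of (iii)] A pushdown automaton can check $\mu\in\Lambda$ on top of whatever its stack holds. It can also detect a failure of condition 1 by counting.

Suppose condition 1 holds. The triple is then dead exactly when one of the following faults occurs:

- a pattern of signs of the entries $I_\theta$, in one frame or two consecutive frames, which condition 2 forbids there;
- a failure of an inequality in condition 3 which does not involve $\theta_t$;
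- $I_\theta(t)>0$, together with a failure of an inequality which $\theta_t=\theta$ would impose.

There are finitely many kinds of fault. Each is a conjunction of sign conditions on integer linear forms within a window of at most two frames. The forms occupy pairwise disjoint intervals of coordinates, because the entries $I_\theta(t)$ come first in their frame.

The automaton guesses a fault and its window. If the window must be frame $\ell+1$, it first locates it by counting against $\bar\ell$. While reading $X$, it computes $-\psi(x)$ for each form $\psi$ in turn, as a signed unary counter on top of the stack, and covers it with a delimiter. It then pushes one token for each frame after the window.

While reading $Y$, it pops the tokens to find the same window, and meets the intervals in reverse order. It adds $\psi(y)$ to each counter, checks the sign and removes the counter. If condition 1 fails, acceptance by this branch is harmless, since the triple is dead anyway. □

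### 4.2 What a Grammar Can Compare

The *block* numbered $\ell$ is the word $\bar\ell\,\bar\ell\,\langle\rangle\,\bar\ell$, and its factor $\langle\rangle$ is a *slot*. A *wing* is a word $\beta\beta$, where $\beta$ is a nonempty product of blocks with distinct numbers. The two slots with number $\ell$ form the *chord* $\ell$. Any two chords of a wing cross.

A *skeleton* is a word over $\Delta-\{a,b\}$ consisting of two wings with disjoint sets of numbers, together with other text which contains neither $\langle$ nor $\rangle$. For a skeleton $s$, let $T(s)$ be the regular set obtained by writing an arbitrary content into each slot. If a word of $T(s)$ has the contents $X,Y$ in the first and second slots of chord $\ell$, we call the chord live or dead according as $(\ell,X,Y)$ is. The difference of the chord is that of $X,Y$.

**Lemma 4.2**

*There is an algorithm which, given a context-free grammar $H$, a skeleton $s$ and $d\ge1$, either correctly reports that $T(s)\not\subseteq L(H)$, or returns chords $\ell_1,\ell_2$ of the first and second wing with the following property.*

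*For infinitely many multiples $k$ of $d$ there is $B$ such that, whatever vectors $z^\ell\in\mathbb Z^k$ are assigned to the chords $\ell\ne\ell_1,\ell_2$, some word of $T(s)\cap L(H)$ has $k$ runs in every slot and has difference within $B$ of $z^\ell$ on each of these chords.*

*Proof.* Index the slots from left to right. Erase the skeleton, and rename the letters in slot $i$ as $a_i,b_i$. This finite transduction is injective on $T(s)$. Let $G$ be a grammar in Chomsky normal form for the nonempty words in the image of $T(s)\cap L(H)$.

Rank the runs of a word first by the number of their chord. Within a chord, rank them in the order $x_1,x_2,\dots,y_1,y_2,\dots$. Thus the first slot is ranked from left to right, and then the second from right to left.

A *pump* is a derivation $A\Rightarrow^*a_i^pAa_j^q$ with $p+q>0$. Its *kind* records which sides are nonempty and which letters they use. It *joins* a chord if $p,q>0$ and $i,j$ are the two slots of that chord.

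A pump can be inserted at any node labelled $A$ in a derivation tree. Each nonempty side then lengthens the run at the corresponding boundary of the node's yield, that is, the run ended by the next $b$-letter. This run lies in the slot named by the inserted letters, since the new word is again generated by $G$. Insertions can be repeated and made at several nodes, and their effects add.

At a given node, a pump lengthens one or two runs. We say that it *controls* the one of least rank. A side on which the controlled run lies is determined by the kind alone:

- if only one side is nonempty, it is that side;
- if the sides use different slots, it is the side of the lower-ranked slot;
- if they use the same slot, it is the left side for a first slot and the right side for a second slot.

For chords $\ell_1,\ell_2$ of the two wings, call a derivation tree *flexible* if every run is controlled, at some node, by a pump which joins no chord other than $\ell_1,\ell_2$. Let $\Psi(\ell_1,\ell_2)$ be the set of $k\ge1$ for which some flexible tree has $k$ runs in every slot.

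[Claim 1] *It is decidable whether $\Psi(\ell_1,\ell_2)$ contains infinitely many multiples of $d$.*

Whether $A$ has a pump of a given kind is decidable, by intersecting its sentential forms with a regular set. For every kind that $A$ has and that joins no chord other than $\ell_1,\ell_2$, add the rule $A\to\bullet A$ or $A\to A\bullet$, according to the controlled side. Here $\bullet$ is a new terminal. Keep only the words in which every run contains $\bullet$, which is a regular condition.

With the marks erased, these words are exactly the yields of flexible trees. By Fact A, $\Psi(\ell_1,\ell_2)$ is effectively definable in Presburger arithmetic, and the claim follows.

[Claim 2] *If $T(s)\subseteq L(H)$, every $k\ge1$ belongs to some $\Psi(\ell_1,\ell_2)$.*

We use marked and forbidden positions, as in [BM82]. Let $G$ have $c$ nonterminals. Form a word with $k$ runs in each slot, choosing the lengths in order of rank. Make each length exceed $2^{c(e+1)}$, where $e$ is the number of all $b$-letters plus the total length of the lower runs. Fix one derivation tree for this word.

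Consider a run. Mark its $a$-letters, and forbid the $e$ letters just described. Descend from the root, always to a child which has at least half of the current marked leaves. The number of marked leaves strictly drops at more than $c(e+1)$ nodes. Two of these nodes have the same label and the same number of forbidden leaves below them.

The part of the tree between these two nodes contains a marked leaf and no forbidden leaf. As it contains no $b$-letter, it is a pump. At the upper node it lengthens the given run and no lower one, so it controls that run.

If this pump joins a chord with slots $i<j$, the yield of its upper node begins in slot $i$ and ends in slot $j$. Two chords of one wing have slots $i<i'<j<j'$. If both were joined, two yields in one tree would overlap without being nested, which is impossible. Hence the pumps found for all the runs join at most one chord in each wing. This proves Claim 2.

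[The algorithm] By Claim 1, we can look for a pair such that $\Psi(\ell_1,\ell_2)$ contains infinitely many multiples of $d$. There are finitely many pairs. So if none qualifies, Claim 2 shows that $T(s)\not\subseteq L(H)$. Otherwise we return such a pair.

Let $k\in\Psi(\ell_1,\ell_2)$. Fix a flexible tree and a permitted controlling pump for each run. Let $B$ be the largest $p+q$ among these pumps. Treat the chords $\ell\neq\ell_1,\ell_2$ in increasing order, and within each chord treat $j=1,\dots,k$ in order.

The pump controlling $x_j$ does not touch the second slot of $\ell$, since it does not join $\ell$. The pump controlling $y_j$ does not touch the first slot, which has lower rank. Thus one pump lowers $y_j-x_j$ and the other raises it, each by an amount between 1 and $B$. Repeating one of them brings $y_j-x_j$ within $B$ of $z^\ell_j$. Neither changes an earlier coordinate of this chord, or any earlier chord. The final word is the one required. □

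### 4.3 The Target Languages

For $n\ge128$, put $m=\lfloor n/\lceil\log n\rceil\rfloor$ and $q=n-6m$. Let $U_n=\{1,\dots,m\}^q$, and regard these sets as disjoint for different $n$. Put
$$R_n=m^q,\qquad g(n)=\lfloor(R_n-1)/2\rfloor.$$
Since $n/(2\log n)\le m\le n/\log n$, we have $m^n\ge2^{-n}\Phi(n)$ and $m^{6m}\le2^{6n}$. Therefore
$$g(n)\ge2^{-8n}\Phi(n)\quad\text{for all large }n.\tag{1}$$

For $u=(u_1,\dots,u_q)\in U_n$, define
$$E_0=(1+2\sigma_{u_1}\cdots\sigma_{u_q}),\qquad E_j=(0E_{j-1})^{\sigma_j}\ \ (1\le j\le m),\qquad D_u=E_m.$$
By induction on $j$, the expression $E_j$ describes the derivations from $\sigma_j$ under the rules $\sigma_i\to0\sigma_{i-1}$ for $1\le i\le j$ and $\sigma_0\to1\mid2\sigma_{u_1}\cdots\sigma_{u_q}$. So the only word of $|D_u|$ with exactly one letter 2 is the *name*
$$\nu(u)=0^m\,2\,0^{u_1}1\cdots0^{u_q}1.$$
A name determines $m$, $q$, $n$ and $u$. Consequently $\nu(u')\in|D_u|$ if and only if $u'=u$.

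Now take indices of an r.e. set $W$ of positive integers and an r.e. set $P$ of words over $\Delta-\{a,b,@\}$. They provide $d$ and $Z$ by Lemma 4.1, and $V$ by Fact C.

Call a word *certified* if it satisfies two conditions: the letters $a,b,\langle,\rangle$ occur only in factors $\langle X\rangle$ with $X$ a content, and erasing $a,b$ leaves a member of $V$. The first condition is regular. Hence the set $J$ of words of $\Delta^*$ which are not certified is effectively context-free. Put
$$K=\Delta_0^*\;Z\,\Lambda\;\#\sigma\#\;\Lambda\,Z\;\Delta_0^*\;@\;\Delta_0^*,\qquad L_u=J\cup K[D_u].$$
Here $\sigma$ is an auxiliary symbol, and $K[D_u]$ results from replacing it by words of $|D_u|$. A grammar for $L_u$ is computable from $u$ and the two indices.

**Lemma 4.3**

*For fixed indices, all large $n$ and all $u\in U_n$, the language $h(L_u)$ has size at most $n$. The same holds with any fixed context-free $K$ whose words contain exactly one $\sigma$ and one $@$.*

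*Proof.* Take expressions $E_J,E_K$ for $J,K$. A word of $|(E_K+D_u)^\sigma|$ has as many letters $@$ as its derivation has uses of $K$. The words with one $@$ form $K[D_u]$, and all the others lie in $J$. So $E_J+(E_K+D_u)^\sigma$ denotes $L_u$.

After the letters are coded by $h$, the part $D_u$ has size $5m+q+8=n-m+8$. The rest has constant size, and $m$ tends to infinity. □

**Definition 4.1**

A *layout* for a nonempty $S\subseteq U_n$ is the product of a first wing, a table and a second wing, formed as follows.

(1) Wing $i$ has one chord for each pair $(v,A)$ with $v\in S$ and $A\subseteq\{(v_1,v_2)\in S^2\mid v_i\ne v\}$. The chords receive distinct numbers. We write $A_\ell$ for the set belonging to chord $\ell$.

(2) The table is a product of *entries* $\bar\ell\,\#\nu(u)\#\,\overline{\ell'}$. There is an entry for $u\in S$, a chord $\ell$ of the first wing and a chord $\ell'$ of the second, whenever each member of $(S-\{u\})^2$ lies in exactly one of $A_\ell$ and $A_{\ell'}$.

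**Lemma 4.4**

*Let $\lambda$ be a layout for $S$, and let $s=\lambda@\pi\in V$.*

(i) *If $u\notin S$, then $T(s)\cap L_u$ is empty.*

(ii) *If no chord number of $\lambda$ is in $W$, then $T(s)\subseteq L_u$ for every $u\in S$.*

(iii) *Let $v_1,v_2\in S$, and suppose that a chord $\ell$ of $\lambda$ has $\ell\in W$ exactly when $(v_1,v_2)\in A_\ell$. Let $u\in S-\{v_1,v_2\}$ and $w\in T(s)$. Then $w\in L_u$ if and only if some chord $\ell\in W$ is dead in $w$.*

*Proof.* A word $w\in T(s)$ is certified, so it is not in $J$. Consider a factor of $w$ which belongs to $Z$. It begins at the second tag of a block. Its middle part $\mu\in\Lambda$ equates the third tag of that block with the first tag of a later block. Hence these factors correspond exactly to the dead chords.

The factor $\#\sigma\#$ of $K$ can only match the name field of an entry. The two neighbouring factors $\Lambda$ equate the tags of this entry with the numbers of the two chords. Therefore:

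> $w\in L_u$ if and only if some entry with the name $\nu(u)$ has both of its chords dead in $w$.

This gives (i). In (ii) all chords are dead by Lemma 4.1(i), and the chords $(u,(S-\{u\})^2)$ and $(u,\emptyset)$ form an entry for $u$.

In (iii), every entry for $u$ has exactly one chord in $W$, which proves the "only if" part. Conversely, let $\ell\in W$ be dead. It forms an entry for $u$ with the chord $(u,(S-\{u\})^2-A_\ell)$ of the other wing. That chord is not in $W$, so it is dead too. □

The point of (iii) is that the condition on $w$ does not depend on $u$.

## 5. Complexity Results

A *guesser* is a deterministic Turing machine which receives $n$ and a membership oracle for a language, and prints a finite or infinite sequence of expressions. There is no bound on its time, its queries or the size of its expressions.

**Theorem 5.1**

*For every guesser and all sufficiently large $n$, there is a context-free $L\subseteq\Sigma^*$ of size at most $n$ such that none of the first $g(n)$ expressions printed on input $n$ with oracle $L$ denotes $L$.*

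*Proof.* [Construction] Given indices for $P$ and $W$, we can compute $d$ and decide membership in $V$ and in each $L_u$. Using these, we describe an enumeration of words and integers. By the recursion theorem, we may assume that it enumerates precisely the sets $P$ and $W$ whose indices it uses.

One process is run for each $n\ge128$, and the processes are dovetailed. Process $n$ begins with $S=U_n$. It performs the following stages for $t=1,\dots,g(n)$.

1. Take the first $u'\in S$. Run the guesser from the beginning, on input $n$ with oracle $h(L_{u'})$, until it prints its $t$-th expression $E$. Compute a grammar $H_t$ for $h^{-1}(|E|)$.
2. Form a layout $\lambda$ for $S$. Choose its chord numbers unused by any process, and larger than the length of every query made so far in this process. Enumerate $\lambda$ into $P$, and search for $s=\lambda@\pi\in V$.
3. Apply Lemma 4.2 to $H_t$, $s$ and $d$. If it reports $T(s)\not\subseteq L(H_t)$, do nothing. Otherwise let the returned chords belong to the pairs $(v_1,A)$ and $(v_2,A')$. Enumerate into $W$ every chord $\ell$ of $\lambda$ with $(v_1,v_2)\in A_\ell$, and remove $v_1,v_2$ from $S$.

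Steps 2 and 3 always terminate, although step 1 may not. Since $2g(n)<R_n$, some $u\in U_n$ is never removed. We take $L=h(L_u)$. For large $n$, it has size at most $n$ by Lemma 4.3.

[The simulation is faithful] Suppose stage $t$ is begun, and let $u'$ be the element used in step 1. Both $L_u$ and $L_{u'}$ contain $J$. Every other word lies in some $T(\lambda@\pi)$, where $\lambda@\pi\in V$ and $\lambda$ comes from a unique stage of a unique process.

If $\lambda$ comes from another process, the two languages agree on this word by Lemma 4.4(i). If it comes from an earlier stage of process $n$, they agree by Lemma 4.4(ii) or (iii), since neither $u$ nor $u'$ was removed. If it comes from stage $t$ or later, the word is longer than all queries made in step 1 of stage $t$. When that step never ends, this last case does not arise.

Hence the simulated run is also the run with oracle $L$. Either the guesser prints fewer than $t$ expressions with oracle $L$, or $H_t$ comes from its $t$-th expression.

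[Each guess is wrong] It remains to show that $L(H_t)\ne L_u$. If step 3 did nothing, then $T(s)\subseteq L_u$ by Lemma 4.4(ii), while $T(s)\not\subseteq L(H_t)$.

Otherwise, $(v_1,v_2)$ lies in neither $A$ nor $A'$, by Definition 4.1(1). So neither returned chord is in $W$. Among the infinitely many $k$ given by Lemma 4.2, choose one large enough that Lemma 4.1(ii) applies to every chord of $\lambda$ in $W$. Take the corresponding $B$. For the chords in $W$, take the vectors $z^\ell$ given by Lemma 4.1(ii), and for the other chords take any vectors.

Lemma 4.2 now yields a word $w\in T(s)\cap L(H_t)$ in which every chord in $W$ is live. By Lemma 4.4(iii), $w\notin L_u$. □

**Theorem 5.2**

*Let $r:\mathbb N\to\mathbb N$ be computable. Suppose that an inference algorithm, possibly using membership queries, tosses at most $r(n)$ coins on the canonical presentation of every language of size at most $n$. Then for all large $n$ there is a language of size at most $n$ on whose canonical presentation every identifying run makes at least*
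$$\lfloor 2^{-8n-r(n)}\,\Phi(n)\rfloor$$
*mind changes.*

*Proof.* Put $\gamma=\lfloor g(n)2^{-r(n)}\rfloor$. Define a guesser which builds the canonical presentation from its oracle and dovetails the runs for all $2^{r(n)}$ coin strings. A run which asks for more coins is dropped. For each run the guesser prints the first $\gamma$ hypotheses, ignoring consecutive repetitions.

It prints at most $g(n)$ expressions. For the language of Theorem 5.1, all of them are wrong. An identifying run must therefore reach a $(\gamma+1)$-th hypothesis. Now apply (1). □

For $r=0$, this gives $\Phi(n)2^{-O(n)}=n^{(1-o(1))n}$ mind changes. For $\rho<1$ and $r(n)=\rho\log\Phi(n)+O(n)$, it gives $\Phi(n)^{1-\rho}2^{-O(n)}$. Thus Algorithm $B_\rho$ is optimal up to a factor $2^{O(n)}$.

**Corollary 5.1**

*Suppose a deterministic algorithm learns all context-free languages over $\Sigma$ from membership queries and equivalence queries with context-free hypotheses. For all large $n$, it needs at least $2^{-8n}\Phi(n)$ equivalence queries on some target of size at most $n$. This holds even if $n$ is given, membership queries are free, and the least counterexample is always returned.*

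*Proof.* A guesser simulates the algorithm. It prints each queried hypothesis and searches for the least counterexample with its oracle. It also prints the final answer. On the language of Theorem 5.1 the first $g(n)$ printed expressions are wrong, so each of them was an equivalence query. □

Finally we allow unlimited coins. The proof adapts the halving diagonalization of [FBP91] to our targets.

**Theorem 5.3**

*Suppose an inference algorithm identifies every context-free language over $\Sigma$ with probability 1 from the canonical presentation. Then its worst-case expected number of mind changes on targets of size at most $n$ is $\Omega(n\log n)$.*

*Proof.* Define $L_u$ with $K=\Delta_0^*\#\sigma\#\Delta_0^*@\Delta_0^*$, and again enumerate $P$ by the recursion theorem. Process $n$ starts with $S=U_n$ and a time $\tau=1$. It repeats the following steps $\lfloor\log R_n\rfloor$ times.

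1. Split $S$ into halves $S',S''$ whose sizes differ by at most one. Let $\lambda$ be a tag longer than each of the first $\tau$ words of $\Sigma^*$, followed by the words $\#\nu(u)\#$ for $u\in S'$. Enumerate $\lambda$ into $P$, and find $x=\lambda@\pi\in V$. Then $x\in L_u$ exactly when $u\in S'$.
2. Simulate the algorithm on $h(L_u)$ for the first $u\in S$. Find an answer about the membership of $h(x)$ which the $\tau$-th hypothesis gives with probability greater than $2/5$. Replace $S$ by the half for which this answer is wrong.
3. For the first member of the new $S$, find $\tau'>\tau$ such that the $\tau'$-th hypothesis is right about $h(x)$ with probability greater than $9/10$. Set $\tau\leftarrow\tau'$.

The probabilities can be approximated from below. Both searches therefore terminate, since the algorithm identifies each $h(L_u)$ with probability 1.

At every point, all members of $S$ have the same first $\tau$ examples. Indeed, they agree on $J$ and on the words from other processes or earlier stages, and the words from later stages are too long. So for a final survivor, each stage forces a mind change between $\tau$ and $\tau'$ with probability greater than $3/10$.

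The expected total is at least $\frac3{10}\lfloor\log R_n\rfloor=\Omega(n\log n)$. Lemma 4.3 bounds the size of the target. □

## 6. Concluding Remarks

The deterministic lower bound rests on computability. Suppose that equivalence of expressions could be decided. At level $j$, a learner could keep its old hypothesis until all unrefuted members of $\Omega_j$ are equivalent, and then output one of them. It would make at most $n$ mind changes. This strategy is available with a halting oracle. It is also available over a one-letter alphabet, so the assumption of two letters is necessary.

Earlier negative results on context-free inference concern time or data. Angluin ([An90]) excludes polynomial-time learning from equivalence queries alone. Angluin and Kharitonov ([AK95]) exclude polynomial-time prediction with membership queries, under cryptographic assumptions. De la Higuera ([Hi97]) excludes characteristic samples of polynomial size, and Arenas et al. ([ABCK25]) exclude computable sample bounds for uniform generation. None of these limits the number of conjectures of a learner with unbounded time and data. Recent work also treats the search for consistent grammars ([CKZN26]), the number of examples needed for identification ([MVSY26]), and randomized proper learners in the online model ([CM26]).

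Several ideas in Section 4 have earlier sources. The use of invalid computations goes back to [Ha67]. The fact that pumps cannot cross underlies the theory of bounded context-free languages ([Gi66]). Computations are concealed from finite automata in [Ko16], and storing a value as a difference is the familiar device of additive secret sharing. What is added here is the effective Lemma 4.2, its combination with a coding that tolerates bounded errors, and the layouts which lose only two targets per hypothesis.

We claim no bound on the running time of Algorithm $B_\rho$. The factor $2^{O(n)}$ between the bounds remains to be narrowed. We also do not know whether $O(n\log n)$ expected mind changes suffice when the final expression must be a smallest one.

## References

[ABCK25] Arenas, M., Barceló, P., Cofré, L. and Kozachinskiy, A., Language Generation: Complexity Barriers and Implications for Learning, arXiv:2511.05759 (2025).

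[AK95] Angluin, D. and Kharitonov, M., When Won't Membership Queries Help?, *J. of Comput. and Sys. Sci.* 50, 336–355 (1995).

[An90] Angluin, D., Negative Results for Equivalence Queries, *Machine Learning* 5, 121–150 (1990).

[BM82] Bader, C. and Moura, A., A Generalization of Ogden's Lemma, *J. ACM* 29, 404–407 (1982).

[CKZN26] Corazza, J., Kaminskyi, D., Zimmermann, M. and Neider, D., A Meta Framework for Passive Learning, arXiv:2612.18617 (2026).

[CM26] Chase, Z. and Mehalel, I., Optimal Randomized Proper Online Learning, arXiv:2609.21445 (2026).

[FBP91] Freivalds, R., Bārzdiņš, J. and Podnieks, K., Inductive Inference of Recursive Functions: Complexity Bounds, *Lecture Notes in Comput. Sci.* 502, 111–155 (1991).

[Gi66] Ginsburg, S., "The Mathematical Theory of Context-Free Languages", McGraw-Hill, 1966.

[Go67] Gold, E.M., Language Identification in the Limit, *Inf. and Contr.* 10, 447–474 (1967).

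[Gr71] Gruska, J., A Characterization of Context-free Languages, *J. of Comput. and Sys. Sci.* 5, 353–364 (1971).

[Ha67] Hartmanis, J., Context-free Languages and Turing Machine Computations, *Proc. Symp. Appl. Math.* 19, 42–51 (1967).

[Hi97] de la Higuera, C., Characteristic Sets for Polynomial Grammatical Inference, *Machine Learning* 27, 125–138 (1997).

[HU79] Hopcroft, J.E. and Ullman, J.D., "Introduction to Automata Theory, Languages, and Computation", Addison-Wesley, 1979.

[Ko16] Kopczyński, E., Invisible Pushdown Languages, *Proc. of LICS* (2016).

[Mi67] Minsky, M., "Computation: Finite and Infinite Machines", Prentice-Hall, 1967.

[MVSY26] Mehrotra, A., Velegkas, G., Saberi, A. and Yi, C., Non-Uniform Language Identification in the Limit, arXiv:2612.23785 (2026).

[Pa66] Parikh, R.J., On Context-Free Languages, *J. ACM* 13, 570–581 (1966).

[Pi89] Pitt, L., Inductive Inference, DFAs, and Computational Complexity, *Lecture Notes in Comput. Sci.* 397, 18–44 (1989).

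[Po75] Podnieks, K., Probabilistic Synthesis of Enumerated Classes of Functions, *Soviet Math. Dokl.* 16 (1975).

[Yo86] Yokomori, T., "Inductive Inference of Context-free Languages — Context-free Expression Method", ICOT Technical Report TR-217, 1986.
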